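# Lightpath Routing Beyond Rings: Three Parallel Lines Encode Exact Matching

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the routing of unit lightpath requests in networks of fiber pairs with full wavelength conversion and convex link costs. Suppose that two nodes are joined by three disjoint lines, each with at least $t$ interior nodes. We show that the choice of traffic and of a common number of wavelengths then encodes the exact matching problem on arbitrary graphs with $\Omega(\sqrt t)$ vertices. For suitable traffic, and whatever the link costs, every linear program whose optimal solutions project onto the convex hull of the optimal routings therefore needs $2^{\Omega(\sqrt t)}$ inequalities. Deciding feasibility is as hard as exact matching in general graphs, for which no deterministic polynomial algorithm is known. These conclusions apply to the subdivisions of every fixed graph that is not a cactus, and to rings with two crossing chords. In contrast, linear programming solves the problem in polynomial time on cacti and on rings with a fixed number of noncrossing chords.

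*Index Terms*—Exact matching, extended formulations, lightpath, linear programming, ring networks, routing.

## I. INTRODUCTION

A connection in a wavelength-routed network occupies one wavelength on each link of its path. When all nodes can convert wavelengths, only the number of paths on each link matters, and planning becomes an integer multicommodity flow problem. It is useful to know on which topologies this problem can be handed to a linear programming (LP) solver without loss of optimality.

Ozdaglar and Bertsekas [1] proposed convex piecewise linear link costs with integer breakpoints for this purpose. They proved that the resulting relaxation, when feasible, has an integer optimum on rings whose origins and destinations can be separated. They also observed integer optima on small meshes, and named other specific topologies as the next subject of study. Their relaxation can fail on general rings, but there the failure is easy to repair. Wilfong and Winkler [2] minimize the maximum load by requiring a single quantity, the total clockwise traffic, to be an integer. This raises the question of whether some modest strengthening works on every simple topology.

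The hardness results known to us leave this question open. Disjoint paths, integer multicommodity flow, and related congestion problems are NP-hard on series-parallel or otherwise narrow networks [3]–[5]. However, the number of independent cycles in those constructions grows with the input. They say nothing about a ring with one bypass line, which has only two.

The relevant benchmark turns out to be *exact matching* [6]: given a graph with some red edges and an integer $\rho$, is there a perfect matching with exactly $\rho$ red edges? This problem has a randomized polynomial algorithm [7]. Recent preprints give deterministic algorithms that take polynomial time on bipartite graphs [8] and subexponential time in general [9]. Exact matching has been related to weighted covering by circular arcs [10] and to matching programs with a few additional rows [11]. Matching also resists compact linear, mixed-integer, and semidefinite descriptions [12]–[14].

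In this paper, we realize every exact matching problem, bipartite or not, as a routing problem on three parallel lines. The construction uses no request weights, no restrictions on paths, and no differences between link capacities. Its main idea is that three lines allow three different reflections of the integers to act on the positions of nodes. These reflections generate enough room to draw any graph, and a winding number counts the red edges.

Section II defines the formulations to which our size bounds apply. Section III gives the construction and the lower bounds. It also exhibits a failing run of the rounding method of [1], whose authors had found none. Section IV shows that the construction marks the boundary of the LP approach in two natural families of topologies.

## II. EXACT FORMULATIONS

A network is a connected simple graph with $n$ nodes. Each edge consists of two opposite *links*, and $L$ is the set of links. There is a list $W$ of $m$ unit requests, each with an origin and a different destination. Repetitions are allowed.

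A *routing* gives each request a simple path. We identify it with the vector $x$ in which $x_{w,l}=1$ if request $w$ uses link $l$, and $x_{w,l}=0$ otherwise. The flow on $l$ is $f_l=\sum_w x_{w,l}$. With $|C|$ wavelengths per link, the problem is

$$\text{minimize } \sum_{l\in L}D_l(f_l)\quad\text{over routings with } f_l\le |C| \text{ for all } l\in L. \tag{1}$$

Each $D_l$ is finite on $[0,|C|]$, convex, nondecreasing, and linear between consecutive integers. The *relaxed problem* lets each request be split among its paths.

A *formulation* of a feasible instance is a linear, mixed-integer linear, or semidefinite program, together with an affine map from its variables to the space of $x$. It may depend on the entire instance in any way. Its *size* is its number of inequalities, or the order of its matrix in the semidefinite case. Equations are free.

We call a formulation *exact* if the images of its optimal solutions have the same convex hull as the optimal routings. For example, consider a bounded LP relaxation that keeps every optimal routing optimal. It is exact if each of its optimal extreme points gives an optimal routing, so that the simplex method is certain to succeed.

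No size bound is possible for programs that merely have the right value or some integer optimum, since a program with one feasible point would do. The limitation on that weaker goal is computational, and we treat it by a reduction.

We use four results from the literature. Let $\mathrm{PM}(k)$, for even $k$, be the convex hull of the perfect matchings of the complete graph $K_k$.

**F1** [12]. A polyhedron that maps affinely onto $\mathrm{PM}(k)$ needs $2^{\Omega(k)}$ inequalities.

**F2** [13, Thm. 1]. For some constant $c>0$, the following holds. If the convex hull of all matchings of $K_k$ is the convex hull of an affine image of a mixed-integer set with at most $2^{ck}$ inequalities, then that set has $\Omega(k/\log k)$ integer variables.

**F3** (preprint [14]). A semidefinite system that maps affinely onto $\mathrm{PM}(k)$ has order $2^{\Omega(k)}$. Only Proposition 4(c) uses this result.

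**F4** [11, Thm. 3 and Sec. 2.3]. Consider integer linear systems with variable bounds and coefficients $0,\pm1$, in which every column has at most two nonzero entries outside a fixed number of rows. Their feasibility reduces in polynomial time to exact matching.

## III. LOWER BOUNDS FOR THREE PARALLEL LINES

A *theta* consists of two nodes $u,v$ joined by three internally disjoint paths, called branches $0$, $1$, and $2$.

### A. Balanced Requests

Choose $2X+1$ consecutive interior nodes on each branch $r$. Label them $(r,-X),\dots,(r,X)$ in the direction from $u$ to $v$. Fix integers $\sigma_0,\sigma_1,\sigma_2$. A request from $(r,\xi)$ to $(r',\xi')$ is *balanced* if

$$r\ne r'\quad\text{and}\quad \xi+\xi'=\sigma_r .$$

Such a request has four paths in the theta. Two of them avoid the third branch, and we call these *short*. One short path passes through $u$ and the other through $v$.

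Let $\Gamma$ be a set of balanced requests, viewed also as a graph whose edges join origins to destinations. For $z\in[0,1]^\Gamma$, send a fraction $z_w$ of each request $w$ along its short path through $u$, and the rest along its other short path. Let $f(z)$ be the resulting vector of link flows. Let $\deg_z(\nu)$ be the sum of $z_w$ over the requests with an end at node $\nu$. Let $S_r(z)$ be the sum of $z_w$ over the requests with origin on branch $r$.

*Proposition 1:*

(a) We have $f(z)=f(z')$ if and only if $\deg_z=\deg_{z'}$ and $S_r(z)=S_r(z')$ for all $r$. If $\deg_z$ and the $S_r(z)$ are integer, then so is $f(z)$.

(b) Let $z^*\in[0,1]^\Gamma$. Any integer or fractional routing of $\Gamma$ in the theta with flows at most $f(z^*)$ uses only short paths and has flows exactly $f(z^*)$.

*Proof:* (a) Let $e$ be an edge of branch $r$. A labeled node of this branch is *before* $e$ if it lies on the side of $u$, and *after* $e$ otherwise.

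The flow on $e$ toward $u$ receives $z_w$ from each origin after $e$, and $1-z_w$ from each destination before $e$. It therefore equals

$$S_r(z)+\#\{\text{destinations before }e\}-\sum_{\nu\text{ before }e}\deg_z(\nu). \tag{3.1}$$

Similarly, the flow toward $v$ equals

$$-S_r(z)+\#\{\text{origins before }e\}+\sum_{\nu\text{ after }e}\deg_z(\nu). \tag{3.2}$$

Thus the degrees and the $S_r$ determine the flows, with integer coefficients. Conversely, (3.1) at the first edge gives $S_r$, and its differences along the branch give the degrees.

(b) We use a length certificate of the kind standard in multiflow theory [15]. Give length $1$ to each link between labeled nodes. What remains of each branch is two end stretches. Give each stretch total length $\Lambda$ in each direction, except that the passage from $(r,X)$ to $v$ has length $\Lambda+2\sigma_r$. Spread these totals evenly over the links concerned.

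The short paths from $(r,\xi)$ to $(r',\xi')$ have lengths

$$2\Lambda+2X+\xi+\xi'\qquad\text{and}\qquad 2\Lambda+2X+2\sigma_r-\xi-\xi' .$$

For a balanced request these are equal. The other two paths each contain four stretches, so their lengths are at least $4\Lambda-2\max_r|\sigma_r|$. For large $\Lambda$, all links have positive length and the shortest paths are exactly the short ones.

The total length of a routing is the length-weighted sum of its flows, and $f(z^*)$ attains the least possible total. A routing with flows at most $f(z^*)$ must attain it as well. Hence all of its paths are shortest, and none of its flows is smaller. Q.E.D.

### B. Drawing an Arbitrary Graph

Let $F$ be a simple graph on $\{1,\dots,k\}$, where $k\ge2$ is even, with some edges colored red. A *fractional perfect matching* is a nonnegative edge vector whose sum at every vertex is $1$. Its *red weight* is its sum over the red edges. Set

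$$\sigma_0=0,\qquad \sigma_1=k,\qquad \sigma_2=-(k+1),\qquad X=(2k+1)(2k+2).$$

Note that $2X+1\le16k^2$.

*Proposition 2:* There is a set $\Gamma$ of $O(k^2)$ balanced requests, computable in polynomial time, with the following properties.

(a) There is an affine bijection $y\mapsto z(y)$ from the fractional perfect matchings of $F$ to those of $\Gamma$. The vector $z(y)$ is integer if and only if $y$ is.

(b) The triple $(S_0,S_1,S_2)$ of $z(y)$ is an injective function of the red weight of $y$. It is integer whenever that weight is an integer.

*Proof:* Write $\langle r;\alpha,\beta\rangle$ for the node $(r,\,k\alpha-(k+1)\beta)$, and call $(\alpha,\beta)$ its *coordinates*. The pairs $(0,0)$, $(1,0)$, $(0,1)$ give the positions $\sigma_0,\sigma_1,\sigma_2$. Two pairs give the same position exactly when they differ by an integer multiple of $(k+1,k)$.

For each vertex $i$ of $F$, take the *main nodes*

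$$A_i(\tau)=\langle1;\tau,-i\rangle,\qquad B_i(\tau)=\langle2;-i,\tau\rangle,\qquad 1-i\le\tau\le2k+2 .$$

Join them through *connectors* on branch $0$ as follows, for $1-i\le\tau\le2k+1$.

| Connector | Its two neighbors | Coordinate sums of the two edges |
|---|---|---|
| $\langle0;-\tau,i\rangle$ | $A_i(\tau),\ A_i(\tau+1)$ | $(0,0),\ (1,0)$ |
| $\langle0;i,-\tau\rangle$ | $B_i(\tau),\ B_i(\tau+1)$ | $(0,0),\ (0,1)$ |
| $\langle0;i,i\rangle$ | $A_i(1-i),\ B_i(1-i)$ | $(1,0),\ (0,1)$ |

An edge with sum $(0,0)$, $(1,0)$, or $(0,1)$ takes its end on branch $0$, $1$, or $2$, respectively, as its origin. It is then balanced.

For each edge $ij$ of $F$ with $i<j$, add one *cross request*:

- If $ij$ is not red, it goes from $A_i(j+1)$ to $B_j(i)$. The coordinate sum is $(1,0)$.
- If $ij$ is red, it goes from $A_i(j+k+2)$ to $B_j(i+k)$. The coordinate sum is $(1,0)+(k+1,k)$.

Both kinds are balanced. All coordinates have absolute value at most $2k+2$, so all positions lie in $[-X,X]$.

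We check that the listed nodes are distinct. On each branch the listed coordinate pairs are distinct; on branch $0$, note that the larger coordinate of a connector is its index $i$. If two pairs gave the same position, one would exceed the other by at least $k$ in both coordinates. This is impossible on each branch:

- On branch $1$, the second coordinate lies in $[-k,-1]$.
- On branch $2$, the first coordinate lies in $[-k,-1]$.
- On branch $0$, the larger coordinate lies in $[1,k]$.

(a) The nodes with index $i$ form a path, with main nodes $\mu_0,\dots,\mu_q$ separated by connectors of degree two. This is the usual splitting of a vertex in matching theory.

Give the cross requests the values $y$, and let $\pi_j$ be their total at $\mu_0,\dots,\mu_j$. Taken in order, the degree equations force the values $1-\pi_j$ and $\pi_j$ on the two edges between $\mu_j$ and $\mu_{j+1}$. The last equation then reads $\pi_q=1$, which is the degree equation of $i$ in $F$. If $y\ge0$ satisfies it, all forced values lie in $[0,1]$. They are integer when $y$ is.

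(b) Let $\Gamma$ have $N$ nodes, whose coordinates add up to $(\alpha^*,\beta^*)$. The number $N$ is even, being a sum of $k$ odd numbers. Let $y$ have red weight $\rho$, and put $z=z(y)$.

Add the coordinate sums of all edges of $\Gamma$ with weights $z_w$. Every node has degree $1$, so

$$(\alpha^*,\beta^*)=(S_1,S_2)+\rho\,(k+1,k).$$

Also $S_0+S_1+S_2=N/2$. These equations give the claim. Q.E.D.

### C. The Encoding and Its Consequences

We now pass to a common capacity on all links, and allow an arbitrary network around the theta.

*Proposition 3:* Let $F$ be as above, and suppose that it has a fractional perfect matching of integer red weight $\rho$. Let $G$ be any network with a given theta whose branches each have at least $16k^2$ interior nodes. In polynomial time one can construct requests on $G$ and a number $|C|=O(k^2)$ such that:

(a) The relaxed problem is feasible. Problem (1) is feasible if and only if $F$ has a perfect matching with exactly $\rho$ red edges.

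(b) Every feasible routing has flow $|C|$ on every link. It is therefore optimal for every choice of link costs.

(c) A face of the convex hull of the feasible routings is affinely isomorphic to the convex hull of the perfect matchings of $F$ with exactly $\rho$ red edges.

*Proof:* Find a fractional perfect matching $y^*$ of red weight $\rho$ by linear programming. Put $f^*=f(z(y^*))$ on the theta and $f^*=0$ elsewhere. This vector is integer by Propositions 1(a) and 2(b).

Let $|C|=|\Gamma|$. The requests are those of $\Gamma$, together with $|C|-f^*_l$ *fillers* from the tail to the head of each link $l$. Call a routing *normal* if every filler uses its own link. Routing the fillers in this way and $\Gamma$ according to $z(y^*)$ shows that the relaxed problem is feasible.

A feasible normal routing amounts to a routing of $\Gamma$ with flows at most $f^*$. By Proposition 1(b), these are exactly the routings given by 0–1 vectors $z$ with $f(z)=f^*$. By Propositions 1(a) and 2, these vectors are exactly the $z(y)$ for which $y$ is a perfect matching with $\rho$ red edges. In particular, feasible normal routings fill every link.

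The normal routings are those satisfying $x_{w,l}=1$ for each filler $w$ of each link $l$, and these equations define a face. On that face, $x$ is an injective affine function of $y$. This proves (c).

Now take any feasible routing in which some filler $w$ of a link $l$ does not use $l$. There are two cases.

- If $l$ is not full, move $w$ onto $l$.
- If $l$ is full, it carries a request $w'$ that is not one of its fillers. Move $w$ onto $l$. In the path of $w'$, replace $l$ by the old path of $w$, and delete any cycles.

Either step preserves feasibility, does not increase $\sum_l f_l$, and increases the number of fillers on their own links. We thus reach a feasible normal routing, which proves (a). Its total flow is $|C||L|$. The original routing had at least this total, which proves (b). Q.E.D.

*Proposition 4:* Let $t$ be sufficiently large, and let $G$ contain a theta whose branches each have at least $t$ interior nodes. There is a feasible instance on $G$ with $O(t)$ wavelengths and $O(t|L|)$ requests such that, for every choice of link costs:

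(a) Every exact linear formulation has size $2^{\Omega(\sqrt t)}$.

(b) For an absolute constant $c'>0$, every exact mixed-integer linear formulation of size at most $2^{c'\sqrt t}$ has $\Omega(\sqrt t/\log t)$ integer variables.

(c) Every exact semidefinite formulation has size $2^{\Omega(\sqrt t)}$.

*Proof:* Let $k$ be the largest even integer with $16k^2\le t$. Apply Proposition 3 to $F=K_k$, with no red edges and $\rho=0$.

Given an exact formulation, add the equation that sets its objective to the optimal value, and the equations that define the normal face. This changes neither its size nor its number of integer variables. By Proposition 3(b) and (c), an affine image of the remaining solutions has convex hull $\mathrm{PM}(k)$. Parts (a) and (c) follow from F1 and F3.

Every matching on the first $k/2$ vertices is the restriction of a perfect matching of $K_k$ to those vertices. Hence $\mathrm{PM}(k)$ projects onto the convex hull of all matchings of $K_{k/2}$, and F2 gives (b). Q.E.D.

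For one choice of costs, the same bounds hold without wavelength converters. Let $c$ be the number of wavelengths above. Give all links the cost that is zero at $0$, has slope $1$ up to $c$, and has slope $c|L|+1$ beyond $c$. Then raise the number of wavelengths to $m$. The optimal routings are unchanged, and each request can have a wavelength of its own.

*Example 1:* Let $F$ be two disjoint triangles joined by one edge $e$, with no red edges. Its only perfect matching contains $e$. The vector $\bar y$ that equals $1/2$ on the triangles and $0$ on $e$ is an extreme fractional perfect matching.

Consider the instance of Proposition 3. After clearing denominators, the proof of part (b) applies to rational fractional routings too. Hence all feasible solutions of the relaxed problem fill every link and are optimal. The normal ones form a face isomorphic to the set of fractional perfect matchings of $F$. Thus $\bar y$ gives an optimal extreme point.

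Suppose that the LP solver returns this point in the first step of the rounding method of [1, Sec. IV]. That method never reroutes a request that is already on a single path. Its output is therefore normal and has $z_w=0$ for the cross request of $e$. It must use one of the expensive extra wavelengths that the method allows, although a routing without them exists.

## IV. CLASSIFICATION OF TOPOLOGIES

Our positive results use partial-sum rounding, as in [2]. Given $y_1,\dots,y_q\in[0,1]$, put $Y_j=y_1+\dots+y_j$. Draw $\theta$ uniformly from $[0,1)$, and set

$$\hat y_j=\lfloor Y_j+\theta\rfloor-\lfloor Y_{j-1}+\theta\rfloor. \tag{4.1}$$

Then $\hat y$ is a 0–1 vector with mean $y$, and each sum of consecutive entries is rounded to its floor or its ceiling.

Suppose that every link flow is an integer unaffected by (4.1), plus or minus such a sum. Then the rounding respects the capacities. It also preserves the expected cost, because each $D_l$ is linear between consecutive integers.

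### A. Cactus Networks

A *cactus* is a connected graph in which each edge lies on at most one cycle. Equivalently, it contains no theta. The next result adapts the argument of [2] to convex costs and to our notion of exactness.

*Proposition 5:* On a cactus with strictly increasing link costs, every feasible instance has an exact linear formulation of size $O(nm^2)$, computable in polynomial time.

*Proof:* Each request enters and leaves each cycle at prescribed nodes, and its use of the other edges is forced. The problem is therefore a product of ring problems, and we treat one ring.

Let $E_w$ be the edge set of the clockwise path of $w$, and let $y_w$ be the fraction sent on it. For $s=0,\dots,m$, let $Q_s$ be the feasible set of the relaxed problem with the added equation $\sum_w y_w=s$.

Let $y$ minimize the cost on $Q_s$. No two fractional requests satisfy $E_w\subsetneq E_{w'}$. Otherwise, raising $y_w$ and lowering $y_{w'}$ equally would lower both flows on each edge of $E_{w'}\setminus E_w$ and change no others.

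Order the fractional requests cyclically by origin. Since no two are strictly nested, those whose clockwise path contains a given edge form a cyclic interval. So do the remaining ones. The sum of all fractional values is an integer, so (4.1) applies. It expresses $y$ as an average of integer minimizers on $Q_s$.

Finally, combine the sets $Q_s$ by the disjunctive construction of [16]. Write the LP for each $s$ with one cost variable per link, bounded below by the linear pieces of $D_l$. Give each LP its own variables, and multiply its constant terms by a new variable $\lambda_s\ge0$. Impose $\sum_s\lambda_s=1$, and minimize the sum of the objectives.

The sums of the $y$-parts of the optimal solutions are exactly the averages of minimizers on the best sets $Q_s$. By the preceding argument, they form the convex hull of the optimal routings. There are $m+1$ programs, each with $O(nm)$ inequalities. Q.E.D.

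The proof also shows that this LP is infeasible when (1) is.

### B. Subdivisions of a Fixed Graph

Let the network be a subdivision of a fixed graph $H$. Call the nodes of $H$ *hubs* and its subdivided edges *segments*, and choose a forward direction on each segment.

For the path of request $w$, let $a_w=1$ if it leaves its origin forward, and $a_w=0$ otherwise. Define $b_w$ in the same way for its arrival at the destination. For an end at a hub, the bit is $1$ by convention. We use three further terms.

- The *type* of a path consists of its two bits and the set of links it uses on the first edges of the segments.
- The *class* of a request records the hub or segment interior containing each end. If both ends lie inside one segment, it also records their order.
- The *census* of a routing gives the number of requests of each class that use each type.

Sliding the ends along their segments shows that all requests of a class have the same available types. Since $H$ is fixed, there are polynomially many possible censuses.

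By flow conservation along a segment, the flow on either link $l$ of an edge $e$ is

$$f_l=c_l+\sum_{w:\ \text{origin before }e}a_w-\sum_{w:\ \text{destination before }e}b_w. \tag{4.2}$$

The sums range over ends inside the segment of $e$, and the integer $c_l$ is determined by the instance and the census.

Conversely, suppose that a choice of bits uses each pair $(a,b)$ in each class as often as the census does. Handing out the types accordingly gives a routing with that census and with flows (4.2).

*Proposition 6:* For fixed $H$, feasibility of (1) on subdivisions of $H$ reduces in polynomial time to exact matching.

*Proof:* This is an application of F4, once for each census. For each request take 0–1 variables satisfying

$$a_w+g_w^{00}+g_w^{01}=1,\qquad b_w+g_w^{00}+g_w^{10}=1,\qquad g_w^{01}+g_w^{10}\le1 .$$

Then $g_w^{ab}$ indicates that $(a_w,b_w)=(a,b)$.

For each edge, introduce a variable equal to the difference of the two sums in (4.2). It is zero on the first edge of a segment, and one equation at each interior node determines the rest. The capacities are upper bounds on these variables.

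So far, each variable occurs in at most two rows, with coefficients $\pm1$. The census adds three rows per class. Q.E.D.

### C. Rings With Chords

A *chord* is a single added edge between two nodes of a ring. Two chords *cross* if their four ends are distinct and alternate around the ring.

*Proposition 7:* On rings with a fixed number of pairwise noncrossing chords, and with rational costs, problem (1) can be solved in deterministic polynomial time by solving polynomially many LPs.

*Proof:* After each ring node, insert one new node for each request end located there, using links of zero cost and unlimited capacity. Move the ends to these nodes. The optimal cost is unchanged, and all ends are now distinct nodes that are not hubs. Orient the ring segments clockwise. If the instance is feasible, consider an optimal routing with the least total flow.

*1) Inversions.* Requests $w,w'$ form an *inversion* if their origins $o,o'$ lie in that order on one segment, with $a_w=1$ and $a_{w'}=0$. Suppose first that neither of their destinations $d,d'$ lies between $o$ and $o'$.

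The path of $w$ then runs from $o$ to $o'$ and continues along a path $R$ to $d$. The path of $w'$ runs from $o'$ to $o$ and continues along a path $R'$ to $d'$.

The paths $R$ and $R'$ are node-disjoint. If they met, $w$ could follow $R'$ and then $R$, while $w'$ followed $R$ and then $R'$. This would lower the total flow without raising any flow. Since the network is drawn in a disk with all nodes on the boundary, the ends of disjoint paths cannot alternate. The clockwise order is therefore $o,o',d,d'$.

*2) Zones.* Order the classes with origins on a given segment by their destinations. First comes the class with destination ahead on the same segment, then the other segments in clockwise order, and last the class with destination behind on the same segment.

In any inversion, the class of $w$ is no later than the class of $w'$. Step 1 shows this unless a destination lies between $o$ and $o'$. In that case, $w$ is in the first class or $w'$ is in the last.

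The *origin zone* of a class extends from its first origin with $a=1$ to its last origin with $a=0$. It is empty if the class contains no inversion. The zones of two classes are disjoint, since an overlap would give an inversion with the classes in the wrong order.

Every request in the origin zone of its class has $a=b$. This is automatic if its two ends share a segment. Otherwise, it belongs to an inversion $w,w'$ within its class, and $d$ precedes $d'$ on another segment. The path $R$ avoids $d'$, so it reaches $d$ clockwise. The path $R'$ avoids $d$, so it reaches $d'$ counterclockwise. Thus $b_w=1$ and $b_{w'}=0$.

Reversing all paths and reflecting the ring gives the same two facts for *destination zones*. These extend from the first destination with $b=0$ to the last with $b=1$.

*3) Enumeration.* Guess the census and, for each class, the four extreme requests named above, or their absence. This determines $a_w$ outside the origin zone and $b_w$ outside the destination zone. It thus determines both bits of every request that lies in at most one of its zones.

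Call the other requests *free*. Each has a single unknown $y_w=a_w=b_w$. Discard guesses with overlapping origin zones or overlapping destination zones. Also discard those whose numbers of pairs $(0,1)$ and $(1,0)$ disagree with the census.

For each remaining guess, minimize the cost of the flows (4.2) over $0\le y_w\le1$. The constraints are the capacities and the integer value of $\sum y_w$ that the census prescribes in each class. Every 0–1 solution gives a feasible routing of the same cost, and the correct guess includes an optimal one.

*4) Rounding.* Take an optimum of one of these LPs. Suppose that two fractional requests $w,w'$ share a class, and that $w$ has the later origin and the earlier destination. Raise $y_w$ and lower $y_{w'}$ equally until one of them is integer. By (4.2), no flow increases. After at most $m$ such steps, the fractional requests of each class have their origins and destinations in the same order.

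List the fractional requests class by class in that order. The sum over each class is an integer, which (4.1) preserves. Because the zones are disjoint, the fractional terms of each sum in (4.2) consist of whole classes and an initial part of at most one more.

Every flow is thus an unaffected integer plus $Y_i-Y_j$ for some $i,j$. Hence (4.1) produces feasible 0–1 solutions whose mean cost is optimal. Each of them is then optimal, including the one for $\theta=0$. We return the best routing over all guesses, or report infeasibility if no LP is feasible. Q.E.D.

We can now state the classification.

*Proposition 8:* Consider either of the following families of networks.

(i) All subdivisions of a fixed connected graph that is not a cactus.

(ii) All networks obtained from a fixed ring with chords, two of which cross, by subdividing only ring edges.

In each family, feasibility of (1) is polynomial-time equivalent to exact matching in general graphs. Each family also contains $n$-node instances, for all large $n$, to which Proposition 4 applies with $t=\Omega(n)$. The remaining graphs and chord patterns are covered by Propositions 5 and 7.

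*Proof:* In case (i), the fixed graph contains a theta, and we can subdivide all three branches.

In case (ii), let the crossing chords be $13$ and $24$, where $1,2,3,4$ occur in this order on the ring. Nodes $1$ and $2$ are joined by three internally disjoint paths:

- the ring arc from $1$ to $2$;
- the chord $13$ followed by the arc from $3$ back to $2$;
- the arc from $1$ back to $4$ followed by the chord $42$.

Each contains a ring edge. In both cases, then, all three branches can be given $\Omega(n)$ interior nodes.

Given an instance of exact matching, answer no if its number of vertices is odd or if it has no fractional perfect matching of red weight $\rho$. Otherwise apply Proposition 3(a). Proposition 6 gives the converse reduction. Q.E.D.

By [7], feasibility in these families is decidable in randomized polynomial time. Our hardness result therefore cannot be raised to NP-hardness unless $\mathrm{NP}=\mathrm{RP}$.

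## V. CONCLUSION AND EXTENSIONS

On a ring, one integer variable or a polynomial enlargement repairs the relaxation of [1]. After the addition of one long bypass line, or of two crossing chords, an exact linear formulation can require $2^{\Omega(\sqrt n)}$ inequalities. Moreover, any deterministic polynomial method that always decides feasibility on these networks, whether based on LP or not, would solve exact matching in general graphs.

These results concern exact optimality in the worst case. The constructed traffic fills every link, so it does not contradict the experiments in [1] or rule out good near-optimal routing.

It remains open whether the exponent $\sqrt n$ is best possible on a theta. Proposition 7 finds one optimal routing, and we do not know whether rings with noncrossing chords also have small exact formulations, or whether the number of chords can be allowed to grow.
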